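\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,latexsym}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Sharp time reversal inequalities for Nelson's problem, with an application to stochastic optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove an entropy inequality for the Fokker--Planck equation with identity diffusion matrix which requires neither finite energy nor finite entropy. The drift is a Lipschitz reference field plus a control that is only integrable, and the marginals have first moments. The entropy is replaced by its Lipschitz envelope in the Wasserstein distance $W_1$, and the difference of the backward and forward energies by Burkholder's weak type function.

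As a consequence, time reversal of the control is of weak type $(1,1)$ with constant $2$ and is bounded in $L^r$, $1<r<\infty$, with constant $\max(r-1,(r-1)^{-1})$. This holds for stationary solutions when the reference field comes from a convex potential that is bounded below, and both constants are then best possible in every dimension $d\ge2$. It also holds for nonstationary solutions relative to the heat flow from their initial law, which is assumed log-concave if $r>2$.

Lastly, replacing a Brownian motion with drift by the mixture of Brownian bridges with the same endpoints multiplies the cost $E\int_0^1|\hbox{drift}|^rdt$ by at most $(r-1)^{-1}$ if $1<r\le2$, and by at most $(r-1)^{r-1}$ if $r\ge2$. Thus, from a point mass and in every dimension, the solution of Schr\"odinger's problem is optimal for all these costs up to these factors.
\end{abstract}

\section{Introduction}

A flow of marginal distributions of a diffusion can be read forward or backward in time. This paper compares the costs of the two readings.

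Let ${\cal P}(\R^d)$ be the set of Borel probability measures on $\R^d$, and ${\cal P}_1(\R^d)$ the subset with finite first moment, with the Wasserstein distance $W_1$. We identify a density with its measure. We write $D$ for the gradient in $x$, $g_t$ for the centered Gaussian density with covariance $tI$, and $\Sigma:=(0,1)\times\R^d$. We consider weakly continuous solutions $\{P_t\}_{0\le t\le1}\subset{\cal P}(\R^d)$ of the Fokker--Planck equation
\begin{equation}\label{FP}
\int f\,dP_t-\int f\,dP_0=\int_0^tds\int\Big(\frac12\Delta f+\langle\xi+b,Df\rangle\Big)dP_s,\quad f\in C_0^\infty(\R^d).
\end{equation}
Here $\xi(t,x)$ is a continuous reference drift and $b(t,x)$ is a Borel control. We put $m(dtdx):=dtP_t(dx)$ and denote by $\|\cdot\|_r$ the norm of $L^r(m)$.

Nelson's problem \cite{Nelson} asks for a diffusion with these marginals and this drift. Carlen \cite{Carlen} solved it under a finite energy condition, which corresponds to $b\in L^2(m)$. Mikami treated the generalized finite energy condition $b\in L^r(m)$, $r>1$ (see \cite{Mikami}). The superposition principle reaches $r=1$. In our setting it reads as follows.

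\begin{theorem}[see \cite{Tre}]
If (\ref{FP}) holds and $\xi+b\in L^1(m)$, then the equation $dX=(\xi+b)(t,X)dt+dW$ has a weak solution with marginals $\{P_t\}_{0\le t\le1}$.
\end{theorem}

The other half of Nelson's kinematics is time reversal. Let $p$ be the density of $m$. Let $h_t=h(t,\cdot)$ be a positive solution of the reference equation
\begin{equation}\label{ref}
\partial_th=\frac12\Delta h-\dv(\xi h).
\end{equation}

\begin{definition}[Reversed drifts]
\begin{equation}\label{hat}
\hat\xi:=D\log h-\xi,\qquad \hat b:=D\log\frac ph-b.
\end{equation}
\end{definition}

Formally, $\{h_{1-t}\}$ has the drift $\hat\xi(1-t,\cdot)$ and $\{P_{1-t}\}$ has the drift $(\hat\xi+\hat b)(1-t,\cdot)$. The case $\xi=0$, $h=1$ is Nelson's relation $b+\hat b=D\log p$. Lemma \ref{score} gives a meaning to $\hat b$ when $b$ is only integrable.

Let $H$ denote the relative entropy. Under finite energy and finite entropy conditions,
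\begin{equation}\label{Fol}
\int(|\hat b|^2-|b|^2)\,dm+2H(P_1|h_1)=2H(P_0|h_0)
\end{equation}
(see F\"ollmer \cite{Fol} and also \cite{BRS,CCGL}). For stationary solutions, the corresponding $L^2$ bound for $D\log p$ is due to Bogachev and R\"ockner \cite{BR}. Bogachev, Popova and Shaposhnikov \cite{BPS} showed that an integrable drift need not give an integrable $Dp$, and recorded the case of the other exponents $r\neq2$ as open. One difficulty is that the weight $p$ is itself the unknown and may vanish or concentrate.

Our main result is a substitute for (\ref{Fol}) which holds for integrable controls. For $\lambda>0$ and $u,v\ge0$, put
\begin{eqnarray}
U_\lambda(u,v)&:=&\begin{cases}v^2-u^2,&u+v\le\lambda,\\ \lambda^2-2\lambda u,&u+v>\lambda,\end{cases}\label{U}\\
H_\lambda(P|h)&:=&\inf\{H(R|h)+\lambda W_1(R,P)\,|\,R\in{\cal P}_1(\R^d)\}.\label{Hl}
\end{eqnarray}
Suppose that $-\xi$ is Lipschitz and monotone, that the $P_t$ have first moments, and that $h$ satisfies (A.2) below. We prove that
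\begin{equation}\label{main0}
\int U_\lambda(|b|,|\hat b|)\,dm+2H_\lambda(P_1|h_1)\le2H_\lambda(P_0|h_0),\quad\lambda>0.
\end{equation}
$U_\lambda$ is the function behind Burkholder's weak type inequality for martingale transforms \cite{Bu}. When the boundary terms cancel or have the right sign, (\ref{main0}) gives Burkholder's constants for time reversal:
\begin{equation}\label{sharp0}
\lambda\,m(|\hat b|\ge\lambda)\le2\|b\|_1,\qquad\|\hat b\|_r\le(r^*-1)\|b\|_r,\quad r^*:=\max\Big(r,\frac r{r-1}\Big).
\end{equation}
Theorem \ref{sharp} gives the precise assumptions and shows that the constants are optimal.

We apply this to the stochastic optimal transportation problem (SOTP) of Mikami and Thieullen \cite{Mikami,MT}. Let ${\cal A}$ be the class of semimartingales
$$X(t)=X(0)+\int_0^t\beta_X(s)ds+W_X(t),\qquad E\int_0^1|\beta_X|dt<\infty,$$
where $W_X$ is a Brownian motion for a filtration to which $X$ and $\beta_X$ are adapted.

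\begin{definition}[SOTP with a power cost]
For $1<r<\infty$,
\begin{equation}
V_r(P_0,P_1):=\inf\Big\{E\int_0^1|\beta_X|^rdt\ \Big|\ X\in{\cal A},\ P^{X(t)}=P_t,\ t=0,1\Big\}.
\end{equation}
\end{definition}

$V_2/2$ is Schr\"odinger's problem. It equals a static entropy minimization, and its minimizer is a mixture of Brownian bridges (see \cite{Mikami}, sections 1 and 4). We show that both facts persist for every $r$ up to an explicit factor independent of $d$.

Two earlier ideas are used. Ouyang, Spector and Stockdale \cite{OSS} replaced the Calder\'on--Zygmund decomposition by an obstacle problem, and obtained a dimension-free weak type bound for the Riesz transform. See \cite{BHV,BSD,GM} for further developments and \cite{BS} for the underlying $L^1$ estimate. The passage from $U_\lambda$ to $L^r$ bounds by integration in $\lambda$ is in Baernstein and Montgomery-Smith \cite{BMS}, who follow \v Sver\'ak. These works concern linear operators on a fixed measure space. Here the obstacle is proportional to a new, unknown probability density. This makes the good part of the decomposition again a solution of a Fokker--Planck equation, and it produces the envelope (\ref{Hl}).

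In section 2, we prove (\ref{main0}). In section 3, we derive the $L^r$ inequalities and prove their sharpness. In section 4, we study $V_r$. The diffusion matrix is the identity throughout, and we do not treat the variable matrices allowed in \cite{Mikami}.

\section{An entropy inequality for an integrable drift}

In this section, we prove the main inequality. We work on $[0,1]$, but the proofs apply to any compact time interval. Our assumptions are the following.

\medskip\noindent
(A.1). $\xi$ is continuous on $[0,1]\times\R^d$ and Lipschitz in $x$ uniformly in $t$. The constant $\kappa\in\R$ satisfies $\langle\xi(t,x)-\xi(t,y),x-y\rangle\le\kappa|x-y|^2$.

\medskip\noindent
(A.2). $h>0$ and $Dh$ are continuous on $[0,1]\times\R^d$, and (\ref{ref}) holds in distributions. Moreover, $\int e^{-a|x|}h_t\,dx<\infty$ for all $a>0$ and $t\in[0,1]$.

\medskip\noindent
(A.3). (\ref{FP}) holds and $\int(|x|+|b|)\,dm<\infty$.

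\medskip
Testing (\ref{FP}) with solutions of the backward heat equation gives
\begin{equation}\label{Wc}
W_1(P_t,P_s*g_{t-s})\le\int_s^td\tau\int|\xi+b|\,dP_\tau,\quad s<t.
\end{equation}
Hence, under (A.1) and (A.3), $t\mapsto P_t$ is continuous in $({\cal P}_1(\R^d),W_1)$.

For $R\in{\cal P}_1(\R^d)$, let $H(R|h_t):=\int\rho\log(\rho/h_t)dx$ if $R=\rho\,dx$, and $H(R|h_t):=\infty$ otherwise. With $Z_a:=\int e^{-a|x|}h_tdx$,
$$H(R|h_t)=H(R\,|\,Z_a^{-1}e^{-a|x|}h_t)-a\int|x|\,dR-\log Z_a.$$
The first term on the right is nonnegative and lower semicontinuous. Therefore $H_\lambda(\cdot|h_t)$ is finite and $\lambda$-Lipschitz on ${\cal P}_1(\R^d)$, and $H_\lambda\uparrow H$ as $\lambda\to\infty$.

The function $U_\lambda$ is continuous and satisfies
\begin{equation}\label{Uprop}
0\le U_\lambda+2\lambda u\le\lambda^2,\qquad U_\lambda\ge-u^2,\qquad U_\lambda\le v^2-u^2\ \hbox{ if }u\le\lambda.
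\end{equation}

The next lemma defines $Dp$, and hence defines $\hat b$ $m$-a.e.

\begin{lemma}\label{score}
Suppose that (\ref{FP}) holds and $\xi+b\in L^1(m)$.

\noindent(i) $m$ has a density $p$. As $\varepsilon\downarrow0$, $D(P_t*g_\varepsilon)(x)$ converges locally in Lebesgue measure on $\Sigma$. We denote the limit by $Dp$ and put $J:=(\xi+b)p$.

\noindent(ii) If a sequence of such solutions satisfies $P^n_0\to P_0$ weakly and $J^n\to J$ in $L^1(\Sigma)$, then $p^n\to p$ in $L^1(\Sigma)$ and $Dp^n\to Dp$ locally in measure.

\noindent(iii) If $b\in L^r(m)$ for some $r>1$, then $Dp\in L^1_{loc}(\Sigma)$ and it is the distributional gradient of $p$.
\end{lemma}

\begin{theorem}\label{main}
Suppose that (A.1)--(A.3) hold. Let $\lambda>0$ and $\lambda(t):=\lambda e^{-\kappa t}$. Then
\begin{equation}\label{mainineq}
\int U_{\lambda(t)}(|b|,|\hat b|)\,dm+2H_{\lambda(1)}(P_1|h_1)\le2H_{\lambda(0)}(P_0|h_0).
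\end{equation}
\end{theorem}

All three terms are finite, even if $P_0$ and $P_1$ are singular. The proof rests on a decomposition, which we need only for regular solutions.

\medskip\noindent
(A.4). Each $P_t$ has a positive $C^1$ density $p(t,\cdot)$. Moreover, $p(0,\cdot)\in L^2(\R^d)$, and $p$ and $F:=bp$ belong to $L^2(\Sigma)$.

\begin{proposition}\label{dec}
Suppose that (A.1), (A.3) and (A.4) hold. Let $\rho_0$ be a bounded probability density with compact support, and let $\delta>0$. There exist a Borel field $c$ with $|c(t,x)|\le\lambda(t)$ and a Borel set $B\subset\Sigma$ with the following properties. The solution $\{\rho_t\}$ of
\begin{equation}\label{rho}
\partial_t\rho=\frac12\Delta\rho-\dv((\xi+c)\rho)
\end{equation}
starting from $\rho_0$ satisfies
\begin{equation}\label{good}
\rho=p,\quad D\rho=Dp,\quad c=b\qquad\hbox{a.e. on }\Sigma\setminus B,
\end{equation}
and
\begin{equation}\label{bad}
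\lambda(1)W_1(\rho_1,P_1)+\int_B\lambda(t)^2\rho\,dtdx\le\lambda(0)W_1(\rho_0,P_0)+\delta+\int_B\lambda(t)|b|\,dm.
\end{equation}
\end{proposition}

We also use two standard facts, whose proofs we include because $\xi$ is unbounded. The second is a form of (\ref{Fol}) (cf. \cite{BRS}).

\begin{lemma}\label{lin}
Suppose that (A.1) holds. Let $c$ and $A$ be bounded Borel fields of vectors and of $N\times N$ matrices. Let $z_0\in L^2(\R^d;\R^N)$ and $f\in L^2(\Sigma;\R^N)$. Then
$$\partial_tz=\frac12\Delta z-\sum_j\partial_j((\xi_j+c_j)z)+Az+f,\qquad z(0)=z_0$$
has a unique distributional solution in $L^2(\Sigma;\R^N)$. It belongs to $C([0,1];L^2_{loc})$, and its norm in $L^\infty(0,1;L^2)\cap L^2(0,1;H^1)$ is at most $C(\|z_0\|_{L^2}+\|f\|_{L^2})$. The constant $C$ depends on $c$ and $A$ only through their bounds.

If $N=1$, $A=f=0$ and $z_0\in{\cal P}_1(\R^d)$, then $z(t)\in{\cal P}_1(\R^d)$ for all $t$.
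\end{lemma}

\begin{lemma}\label{ent}
Suppose that (A.1)--(A.2) hold. Let $\rho$ solve (\ref{rho}), where $c$ is bounded and $\rho_0$ is a bounded probability density with compact support. Put $\hat c:=D\log(\rho/h)-c$. Then
$$\int_\Sigma(|\hat c|^2-|c|^2)\rho\,dtdx+2H(\rho_1|h_1)\le2H(\rho_0|h_0).$$
\end{lemma}

We now give the proofs. Fix a radially decreasing $\chi\in C^\infty_0(\R^d)$ with $\chi=1$ on $\{|x|\le1\}$ and $\chi=0$ on $\{|x|\ge2\}$, and put $\chi_R:=\chi(\cdot/R)$. For $R\ge1$, (A.1) gives
\begin{equation}\label{cut}
|\Delta\chi_R|+(1+|\xi|)|D\chi_R|\le C1_{\{|x|\ge R\}}.
\end{equation}

\medskip
(Proof of Lemma \ref{score}). Duhamel's formula gives
\begin{equation}\label{Duh}
P_t=g_t*P_0-\int_0^t\dv\big(g_{t-s}*((\xi+b)P_s)\big)ds.
\end{equation}
The kernels $g$ and $Dg$ belong to $L^q(\Sigma)$ for $1\le q<(d+2)/(d+1)$. Thus $p$ exists and lies in these spaces, and $J\in L^1(\Sigma)$.

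The parabolic singular integral ${\cal T}J:=\int_0^tD\dv(g_{t-s}*J_s)ds$ is bounded on $L^q(\Sigma)$ for $1<q<\infty$. It extends continuously from $L^1(\Sigma)$ to weak $L^1$ (see \cite{FR}). We have
$$D(P_t*g_\varepsilon)=Dg_{t+\varepsilon}*P_0-{\cal T}(J*g_\varepsilon),$$
where $*$ acts in $x$. This proves (i), with $Dp=Dg_t*P_0-{\cal T}J$. This formula and (\ref{Duh}) give (ii).

In (iii), H\"older's inequality and the higher integrability of $p$ give $J1_{\{|x|<2R\}}\in L^q(\Sigma)$ for some $q>1$. The rest of $J$ contributes a function that is bounded on $\{|x|<R\}$, uniformly in $\varepsilon$. Hence $D(P_t*g_\varepsilon)$ is bounded in $L^q_{loc}(\Sigma)$, and the convergence in (i) holds in $L^1_{loc}(\Sigma)$. $\Box$

\medskip
(Proof of Lemma \ref{lin}). Compose $\xi(t,\cdot)$ with the projection onto a large ball. The resulting drift is bounded and has no larger Lipschitz constant. For such drifts the assertions are classical (see \cite{LSU}). The energy estimate depends on $\xi$ only through $\sup|\dv\xi|$, and the first moment estimate only through $\sup|\xi|/(1+|x|)$. A weak limit gives a solution with the stated bound.

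For any solution $z\in L^2(\Sigma)$, $\chi_Rz$ solves the heat equation with a right hand side in $L^2(0,1;H^{-1})$. Hence $\chi_Rz\in C([0,1];L^2)\cap L^2(0,1;H^1)$. If $z_0=0$ and $f=0$, testing with $\chi_R^2z$ and using (\ref{cut}) gives
$$\|\chi_Rz(t)\|_{L^2}^2\le C\int_0^t\|\chi_Rz(s)\|_{L^2}^2ds+C\int_0^1\!\!\int_{|x|\ge R}|z|^2dxds.$$
Gronwall's lemma and $R\to\infty$ prove uniqueness.

In the last assertion, nonnegativity and the bounds on the mass and the first moment pass to the weak limit. Conservation of mass follows by testing with $\chi_R$. $\Box$

\medskip
(Proof of Lemma \ref{ent}). Put $\eta:=\rho/h$ and
$$\theta_n(s):=\int_0^s\max(-n,\min(1+\log\tau,n))d\tau,\qquad I_n:=(e^{-n-1},e^{n-1}).$$
Then $\theta_n''(s)=s^{-1}1_{I_n}(s)$. Both $\rho$ and $h$ belong to $L^2(0,1;H^1_{loc})$ and have time derivatives in $L^2(0,1;H^{-1}_{loc})$. Test (\ref{rho}) with $\chi_R\theta_n'(\eta)$, test (\ref{ref}) with $\chi_R(\theta_n(\eta)-\eta\theta_n'(\eta))$, and add. We obtain
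\begin{eqnarray*}
\Big[\int\chi_Rh\theta_n(\eta)dx\Big]_{t=0}^{t=1}
&=&\int_\Sigma\Big\{\Big(\frac12\Delta\chi_R+\langle\xi,D\chi_R\rangle\Big)h\theta_n(\eta)+\langle c,D\chi_R\rangle\rho\theta_n'(\eta)\Big\}\\
&&+\frac12\int_\Sigma\chi_R1_{I_n}(\eta)(|c|^2-|\hat c|^2)\rho.
\end{eqnarray*}
Since $|h\theta_n(\eta)|\le n\rho$ and $|\theta_n'|\le n$, the first integral on the right tends to $0$ as $R\to\infty$.

Next let $n\to\infty$. We have $\theta_n(s)\to s\log s$ and
$$-s(1+(\log s)_-)\le\theta_n(s)\le s(2+|\log s|).$$
Also $\rho(\log\eta)_-\le\rho|x|+he^{-|x|}$, which is integrable at each time. Use dominated convergence at $t=0$, Fatou's lemma at $t=1$, and monotone convergence for the terms with $|c|^2$ and $|\hat c|^2$. $\Box$

\medskip
(Proof of Proposition \ref{dec}). We look for $\rho$ in the form $p+\dv w$.

{\it Step 1: the initial value of $w$.} Put $e:=\rho_0-p(0,\cdot)\in L^1\cap L^2$. Let $\gamma$ be a $W_1$-optimal coupling of $P_0$ and $\rho_0$. Define a vector measure $\omega$ by
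$$\int\langle f,d\omega\rangle:=-\int\!\!\int_0^1\langle f(x+s(y-x)),y-x\rangle\,ds\,\gamma(dxdy).$$
Then $\dv\omega=e$, and the total variation of $\omega$ is at most $W_1(\rho_0,P_0)$. The field
$$w_0:=\omega*g_\tau-\frac12\int_0^\tau Dg_s*e\,ds$$
belongs to $L^1\cap L^2$ and satisfies $\dv w_0=e$. Since $\|Dg_s\|_{L^1}\le\sqrt{d/s}$, we can choose $\tau>0$ so that
\begin{equation}\label{w0}
\lambda(0)\|w_0\|_{L^1}\le\lambda(0)W_1(\rho_0,P_0)+\delta.
\end{equation}

{\it Step 2: a fixed point.} The set ${\cal K}:=\{c\in L^\infty(\Sigma;\R^d)\,|\ |c|\le\lambda(t)\}$ is convex, and is compact and metrizable in the weak$^*$ topology. For $c\in{\cal K}$, Lemma \ref{lin} gives the solution $\rho=\rho[c]$ of (\ref{rho}), and then the solution $w=w[c]$ of
\begin{equation}\label{w}
\partial_tw=\frac12\Delta w-\sum_j\partial_j(\xi_jw)+(D\xi)w+F-c\rho,\qquad w(0)=w_0,
\end{equation}
where $(D\xi)_{ij}=\partial_j\xi_i$. Observe that
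$$\dv\Big(-\sum_j\partial_j(\xi_jw)+(D\xi)w\Big)=-\dv(\xi\dv w).$$
Therefore $\dv w-(\rho-p)$ is a solution of (\ref{ref}) in $L^2(\Sigma)$ with initial value $0$. By uniqueness,
\begin{equation}\label{divw}
\rho=p+\dv w.
\end{equation}

Define
$$\Gamma(c):=\{c'\in{\cal K}\,|\,\langle c',w[c]\rangle=\lambda(t)|w[c]|\hbox{ a.e.}\}.$$
This set is nonempty and convex. Let $c_n\to c$ in ${\cal K}$. The functions $\rho[c_n]$ and $w[c_n]$ are bounded in $L^2(0,1;H^1)$, and their time derivatives are bounded in $L^2(0,1;H^{-1}_{loc})$. By the Aubin--Lions lemma they are precompact in $L^2(0,1;L^2_{loc})$. We can thus pass to the limit in $c_n\rho[c_n]$, and uniqueness identifies the limits as $\rho[c]$ and $w[c]$. It follows that $\Gamma$ has a closed graph.

By the Kakutani--Fan--Glicksberg theorem \cite{Gl}, there exists $c\in\Gamma(c)$. Fix it and put $B:=\{w\ne0\}$. Then $c=\lambda(t)w/|w|$ a.e. on $B$.

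{\it Step 3: proof of (\ref{good}).} By (\ref{w}), $\partial_tw-\frac12\Delta w\in L^2_{loc}(\Sigma)$. Hence $\partial_tw$ and $D^2w$ belong to $L^2_{loc}(\Sigma)$. The derivatives of a Sobolev function vanish a.e. on its zero set. Applying this to $w$, and then to $Dw(t,\cdot)$, we see that $\partial_tw$, $Dw$ and $D^2w$ vanish a.e. outside $B$. There (\ref{divw}) gives $\rho=p$ and $D\rho=Dp$, and (\ref{w}) gives $c\rho=F$.

{\it Step 4: proof of (\ref{bad}).} For $\varepsilon>0$, put $G(z):=(|z|^2+\varepsilon^2)^{1/2}-\varepsilon$. This function is convex, $G(z)\le\min(|z|,|z|^2/(2\varepsilon))$, and
\begin{equation}\label{G}
0\le\langle z,G'(z)\rangle-G(z)\le\min(\varepsilon,G(z)).
\end{equation}
Test (\ref{w}) with $\chi_RG'(w)$, discard the nonpositive term containing $G''$, and let $R\to\infty$. In the sense of integrals over time intervals,
$$\frac d{dt}\int G(w)\le\int\langle G'(w),(D\xi)w+F-c\rho\rangle+\int(\dv\xi)\big(G(w)-\langle w,G'(w)\rangle\big).$$
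Since $G'(w)$ is a positive multiple of $w$, (A.1) and (\ref{G}) give
$$\frac d{dt}\int G(w)\le\kappa\int G(w)+\int\langle G'(w),F-c\rho\rangle+C\int\min(\varepsilon,G(w)).$$
Here $|G'|\le1$ and $F-c\rho\in L^1(\Sigma)$. Gronwall's lemma and $\varepsilon\downarrow0$ first show that $\sup_t\|w(t)\|_{L^1}<\infty$. Now use the integrating factor $\lambda(t)$ and let $\varepsilon\downarrow0$ by dominated convergence:
\begin{eqnarray*}
\lambda(1)\|w(1)\|_{L^1}-\lambda(0)\|w_0\|_{L^1}&\le&\int_B\lambda(t)\Big\langle\frac w{|w|},F-c\rho\Big\rangle dtdx\\
&\le&\int_B(\lambda(t)|F|-\lambda(t)^2\rho)\,dtdx.
\end{eqnarray*}
By continuity in time, (\ref{divw}) holds in distributions at $t=1$. Kantorovich duality gives $W_1(\rho_1,P_1)\le\|w(1)\|_{L^1}$. Together with (\ref{w0}), this proves (\ref{bad}). $\Box$

\medskip
(Proof of Theorem \ref{main}). {\it Step 1.} Suppose first that (A.4) holds, and apply Proposition \ref{dec}. For a.e. $t$, the probability densities $\rho_t$ and $p(t,\cdot)$ agree outside the section of $B$ at time $t$. Hence they give the same mass to this section, and
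$$M:=\int_B\lambda(t)^2\rho\,dtdx=\int_B\lambda(t)^2dm.$$
Outside $B$, we have $b=c$, $\hat b=\hat c$ and $|b|\le\lambda(t)$. By (\ref{Uprop}) and Lemma \ref{ent},
$$\int_{\Sigma\setminus B}U_{\lambda(t)}(|b|,|\hat b|)\,dm\le\int_{\Sigma\setminus B}(|\hat c|^2-|c|^2)\rho\,dtdx\le2H(\rho_0|h_0)-2H(\rho_1|h_1)+M.$$
On $B$, (\ref{Uprop}) gives
$$\int_BU_{\lambda(t)}(|b|,|\hat b|)\,dm\le M-2\int_B\lambda(t)|b|\,dm.$$
Adding these inequalities and using (\ref{bad}), we get
\begin{eqnarray*}
&&\int U_{\lambda(t)}(|b|,|\hat b|)\,dm+2\{H(\rho_1|h_1)+\lambda(1)W_1(\rho_1,P_1)\}\\
&\le&2\{H(\rho_0|h_0)+\lambda(0)W_1(\rho_0,P_0)\}+2\delta.
\end{eqnarray*}
The first brace is at least $H_{\lambda(1)}(P_1|h_1)$.

Any $q\in{\cal P}_1(\R^d)$ with $H(q|h_0)<\infty$ is approximated, in $W_1$ and in entropy, by its normalized restrictions to $\{q\le n,|x|\le n\}$. Hence the infimum of the second brace over $\rho_0$ is $H_{\lambda(0)}(P_0|h_0)$. Letting $\delta\downarrow0$ proves (\ref{mainineq}).

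{\it Step 2.} In the general case, put $P_t:=P_1*g_{t-1}$ and $J_t:=0$ for $t>1$. Define
$$p^\varepsilon_t:=\frac1\varepsilon\int_t^{t+\varepsilon}P_s*g_\varepsilon\,ds,\quad J^\varepsilon_t:=\frac1\varepsilon\int_t^{t+\varepsilon}J_s*g_\varepsilon\,ds,\quad b^\varepsilon:=\frac{J^\varepsilon}{p^\varepsilon}-\xi.$$
For fixed $\varepsilon$, $J^\varepsilon_t$ and $(1+|x|)p^\varepsilon_t$ are bounded in $L^1\cap L^\infty$, uniformly in $t$. Thus $(p^\varepsilon,b^\varepsilon)$ satisfies (A.3)--(A.4).

As $\varepsilon\downarrow0$, $J^\varepsilon\to J$ in $L^1(\Sigma)$, and $p^\varepsilon_t\to P_t$ in $W_1$ uniformly in $t$. In particular, the boundary terms in (\ref{mainineq}) converge. Since $p^\varepsilon\to p$ in $L^1(\Sigma)$ and the first moments converge, $(1+|x|)p^\varepsilon\to(1+|x|)p$ in $L^1(\Sigma)$. Hence $b^\varepsilon p^\varepsilon\to bp$ in $L^1(\Sigma)$.

By Lemma \ref{score} (ii), $(b^\varepsilon,\hat b^\varepsilon)\to(b,\hat b)$ a.e. on $\{p>0\}$ along a sequence. Since $U_\lambda+2\lambda u$ is bounded and continuous, the integrals in (\ref{mainineq}) converge along this sequence. $\Box$

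\section{Time reversal with sharp constants}

In this section $\kappa=0$, and we integrate (\ref{mainineq}) in $\lambda$. For $1<r<\infty$, Burkholder's function is
\begin{equation}
B_r(u,v):=(u+v)^{r-1}(v-(r^*-1)u),\quad u,v\ge0.
\end{equation}
It satisfies the elementary inequality (see \cite{BMS,Bu})
\begin{equation}\label{maj}
v^r-(r^*-1)^ru^r\le r(1-1/r^*)^{r-1}B_r(u,v).
\end{equation}

\begin{definition}[Entropy of order $r$]
For $P\in{\cal P}_1(\R^d)$,
\begin{equation}
{\cal E}_r(P|h):=\begin{cases}
\displaystyle r(2-r)\int_0^\infty\lambda^{r-3}H_\lambda(P|h)d\lambda,&1<r<2,\\[2mm]
2H(P|h),&r=2,\\[1mm]
\displaystyle r(r-1)(r-2)\int_0^\infty\lambda^{r-3}(H-H_\lambda)(P|h)d\lambda,&r>2.
\end{cases}
\end{equation}
For $r<2$, $h$ is required to be a probability density, so that $H_\lambda\ge0$.
\end{definition}

For $r>2$ we also use the following assumption.

\medskip\noindent
(A.5). $\hat\xi$ satisfies (A.1) with $\kappa=0$.

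\begin{theorem}\label{Lr}
Suppose that (A.1)--(A.3) hold with $\kappa=0$, and let $1<r<\infty$. If $r<2$, suppose that $h_0,h_1$ are probability densities. If $r>2$, suppose that (A.5) holds. If $b\in L^r(m)$ and ${\cal E}_r(P_0|h_0)<\infty$, then $\hat b\in L^r(m)$ and
\begin{equation}\label{Lrineq}
\int B_r(|b|,|\hat b|)\,dm+{\cal E}_r(P_1|h_1)\le{\cal E}_r(P_0|h_0).
\end{equation}
\end{theorem}

The boundary terms can be removed in the following two cases.

\medskip\noindent
(S). $\Psi$ is convex and bounded below, and $D\Psi$ is Lipschitz ($\Psi=0$ is allowed). We take $\xi=-D\Psi/2$ and $h=e^{-\Psi}$. The flow $P_t\equiv\mu$ solves (\ref{FP}) with $b=b(x)$, and $|\xi|+|b|\in L^1(\mu)$.

\medskip\noindent
(I). $\xi=0$, $P_0\in{\cal P}_1(\R^d)$ and $h_t=P_0*g_t$. The flow $\{P_t\}$ solves (\ref{FP}) with $b\in L^1(m)$. When $r>2$, $P_0$ is log-concave, for example a point mass.

\begin{theorem}\label{sharp}
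Suppose that (S) or (I) holds. Then
\begin{eqnarray}
\lambda\,m(|b|+|\hat b|\ge\lambda)&\le&2\|b\|_1,\qquad\lambda>0,\label{weak}\\
\|\hat b\|_r&\le&(r^*-1)\|b\|_r,\qquad1<r<\infty.\label{strong}
\end{eqnarray}
In case (S), for every $d\ge2$ and every $\Psi$, neither constant can be decreased. This remains true if $|b|+|\hat b|$ is replaced by $|\hat b|$ in (\ref{weak}).

In case (I), (\ref{main0}) holds with right hand side $0$, and so does (\ref{Lrineq}) if $b\in L^r(m)$.
\end{theorem}

In particular, $\|D\log(p/h)\|_r\le r^*\|b\|_r$. For $\Psi=0$, this is an estimate of the kind asked for in \cite{BPS}. Since the constants do not depend on $d$, they pass to infinite dimensions.

\begin{corollary}\label{inf}
Let $\mu$ be a Borel probability measure on $\R^{\mathbb N}$ with $x_i\in L^1(\mu)$ for all $i$. Let $b\in L^r(\mu;\ell^2)$, $1<r<\infty$. Suppose that
$$\int\sum_{i\le n}\Big(\frac12\partial_i^2f+\Big(b_i-\frac{x_i}2\Big)\partial_if\Big)d\mu=0,\qquad f\in C_0^\infty(\R^n),\ n\ge1.$$
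Then there exists $\hat b\in L^r(\mu;\ell^2)$ which satisfies (\ref{strong}) and
$$\int\partial_if\,d\mu=\int f\,(x_i-b_i-\hat b_i)\,d\mu$$
for all such $f$ and all $i$.
\end{corollary}

\begin{remark}
The proof of sharpness shows that (\ref{strong}) contains, as a linear limit, the inequality $\|\partial\varphi\|_{L^r}\le(r^*-1)\|\bar\partial\varphi\|_{L^r}$ on $\mathbb C$ conjectured by Iwaniec \cite{Iw}. We claim no priority for this limit, which needs only the linear obstacle method and \cite{BMS}. It may help to see the mechanism there.

Let ${\cal B}$ be the Beurling--Ahlfors transform. Write $F\in L^1\cap L^2$ as $F=c-\Delta w$, where $|c|\le\lambda$, $c=\lambda w/|w|$ on $B=\{w\ne0\}$, and $\lambda|B|\le\int_B|F|$. The operator ${\cal B}\Delta=4\partial^2$ is local, so $(F,{\cal B}F)=(c,{\cal B}c)$ a.e. outside $B$. Since ${\cal B}$ is an isometry of $L^2$, (\ref{Uprop}) gives
$$\int U_\lambda(|F|,|{\cal B}F|)\le2\lambda^2|B|-2\lambda\int_B|F|\le0.$$
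\end{remark}

For the proofs, put
\begin{equation}
N_\lambda(u,v):=U_\lambda(v,u)+v^2-u^2=((\lambda-v)^2-u^2)1_{\{u+v>\lambda\}}.
\end{equation}
Let $(Z_\lambda,\gamma_r):=(U_\lambda,r(2-r))$ if $1<r<2$, and $(Z_\lambda,\gamma_r):=(N_\lambda,r(r-1)(r-2))$ if $r>2$. Splitting the integral at $\lambda=u+v$ gives the identity (cf. \cite{BMS})
\begin{equation}\label{intid}
\frac{\gamma_r}2\int_0^\infty\lambda^{r-3}Z_\lambda(u,v)\,d\lambda=B_r(u,v).
\end{equation}

\begin{lemma}\label{int}
Let $r\in(1,\infty)\setminus\{2\}$. Let $u,v\ge0$ be measurable functions with $u\in L^r(m)$, and with $v\in L^2(m)$ if $r>2$. Let $e_0,e_1\ge0$ be measurable functions of $\lambda$ with $\int_0^\infty\lambda^{r-3}e_0\,d\lambda<\infty$. Suppose that
$$\int Z_\lambda(u,v)\,dm+2e_1(\lambda)\le2e_0(\lambda),\quad\lambda>0.$$
Then $v\in L^r(m)$ and
$$\int B_r(u,v)\,dm+\gamma_r\int_0^\infty\lambda^{r-3}e_1\,d\lambda\le\gamma_r\int_0^\infty\lambda^{r-3}e_0\,d\lambda.$$
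\end{lemma}

(Proof of Lemma \ref{int}). Let $r<2$. The negative part of $U_\lambda$ is at most $\min(u^2,2\lambda u)$, whose integral against $\lambda^{r-3}d\lambda$ is $C_ru^r$. Fubini's theorem and (\ref{intid}) give the inequality. Then (\ref{maj}) gives $v\in L^r(m)$.

Let $r>2$. Since $|N_\lambda|\le(u+v)^21_{\{u+v>\lambda\}}$, Fubini's theorem applies once we know that $v\in L^r(m)$. We have
$$N_\lambda\ge\frac{v^2}41_{\{\lambda<v/2\}}-u^21_{\{\lambda<u+v\}}.$$
Integration against $\lambda^{r-3}d\lambda$ over $(0,R)$ gives
$$\frac14\int v^2\min(v/2,R)^{r-2}dm\le\int u^2\min(u+v,R)^{r-2}dm+C,$$
where both integrals are finite and $C$ does not depend on $R$. Distinguishing $u\le\varepsilon v$ from $u>\varepsilon v$, with $\varepsilon=\varepsilon(r)$ small, we find
$$u^2\min(u+v,R)^{r-2}\le\frac18v^2\min(v/2,R)^{r-2}+C_ru^r.$$
Absorb the first term and let $R\to\infty$. $\Box$

\medskip
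(Proof of Theorem \ref{Lr}). Write $H^t:=H(P_t|h_t)$ and $H^t_\lambda:=H_\lambda(P_t|h_t)$. For $r<2$, apply Lemma \ref{int} to (\ref{main0}).

Let $r\ge2$. Then $b\in L^2(m)$ and $H^0<\infty$. Since $U_\lambda\ge-u^2$, Fatou's lemma allows us to let $\lambda\to\infty$ in (\ref{main0}):
\begin{equation}\label{L2}
\int(|\hat b|^2-|b|^2)\,dm+2H^1\le2H^0.
\end{equation}
This settles $r=2$ and shows that $\hat b\in L^2(m)$.

Let $r>2$. By Lemma \ref{score} (iii), in distributions,
$$-\partial_tp=\frac12\Delta p-\dv(Dp-(\xi+b)p)=\frac12\Delta p-\dv((\hat\xi+\hat b)p).$$
In the same way, $-\partial_th=\frac12\Delta h-\dv(\hat\xi h)$. By (A.5), Theorem \ref{main} applies to the reversed flow, for which $b$ and $\hat b$ exchange roles. Thus
$$\int U_\lambda(|\hat b|,|b|)\,dm+2H^0_\lambda\le2H^1_\lambda.$$
Adding (\ref{L2}), we obtain
\begin{equation}\label{N}
\int N_\lambda(|b|,|\hat b|)\,dm+2(H^1-H^1_\lambda)\le2(H^0-H^0_\lambda).
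\end{equation}
Lemma \ref{int} completes the proof. $\Box$

\medskip
(Proof of Theorem \ref{sharp}). By (\ref{maj}), (\ref{strong}) follows from $\int B_r(|b|,|\hat b|)dm\le0$. Since $U_\lambda+2\lambda u\ge\lambda^21_{\{u+v\ge\lambda\}}$, (\ref{weak}) follows from
\begin{equation}\label{U0}
\int U_\lambda(|b|,|\hat b|)\,dm\le0.
\end{equation}

{\it Case (I).} Apply Theorem \ref{main} on $[s,1]$, $s>0$. By (\ref{Wc}), $0\le H^s_\lambda\le\lambda W_1(P_s,h_s)\to0$ as $s\downarrow0$. Hence (\ref{main0}) holds with right hand side $0$. As in the preceding proof, so does (\ref{Lrineq}) for $r\le2$.

Let $r>2$ and $b\in L^r(m)$. By Pr\'ekopa's theorem, $h_t$ is log-concave. Also $D^2\log h_t\ge-I/t$, as for any convolution with $g_t$. Thus (A.5) holds on $[s,1]$. The case $r=2$ gives $\hat b\in L^2(m)$ and, applied on $[0,s]$,
$$0\le2H^s_\lambda\le2H^s\le\int_0^sdt\int|b|^2dP_t\longrightarrow0.$$
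Hence (\ref{N}) holds on $[s,1]$ and, in the limit, on $[0,1]$ with right hand side $0$. Lemma \ref{int} applies. The terminal terms are nonnegative, so (\ref{weak}) and (\ref{strong}) follow.

{\it Case (S).} If $\mu\in{\cal P}_1(\R^d)$, the boundary terms in (\ref{main0}) cancel and (\ref{U0}) holds.

For a general $\mu=p\,dx$, we have $\frac12\Delta p=\dv J$. Put $e_R:=\langle J,D\chi_R\rangle+\frac12p\Delta\chi_R$. Then $\int e_Rdx=0$ and $\int|x||e_R|dx\to0$ as $R\to\infty$. The field $G_R(x):=-\int_0^1s^{-d-1}x\,e_R(x/s)ds$ satisfies $\dv G_R=e_R$ and $\|G_R\|_{L^1}\le\int|x||e_R|dx$. Therefore
$$p_R:=\chi_Rp+\frac{g_1}R,\qquad J_R:=\chi_RJ+pD\chi_R-G_R+\frac{Dg_1}{2R}$$
satisfy $\frac12\Delta p_R=\dv J_R$. After normalization, $p_R$ is a stationary solution in ${\cal P}_1(\R^d)$ with control $J_R/p_R-\xi$. Moreover $(p_R,\xi p_R,J_R)\to(p,\xi p,J)$ in $L^1$. We pass to the limit in (\ref{U0}) as in Step 2 of the proof of Theorem \ref{main}.

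For $r\le2$, (\ref{strong}) now follows from Lemma \ref{int} or from Fatou's lemma. Let $r>2$ and $b\in L^r(\mu)$. Then $\|\hat b\|_2\le\|b\|_2$. Since $\hat\xi=\xi$, the pair $(\mu,\hat b)$ also satisfies (S), so $\int U_\lambda(|\hat b|,|b|)d\mu\le0$. Hence $\int N_\lambda(|b|,|\hat b|)d\mu\le0$, and Lemma \ref{int} applies.

{\it Sharpness.} Write $x=(x',x'')\in\R^2\times\R^{d-2}$. Let $q$ be a smooth positive probability density which equals a constant $q_0$ on $[0,1]^d$ and is a multiple of $g_1$ outside a ball. Take $\varphi\in C_0^\infty((0,1)^2;\mathbb C)$, extended periodically, and $\zeta\in C_0^\infty((0,1)^{d-2};[0,1])$, with $\zeta=1$ if $d=2$. For a large integer $n$, define real functions $f_n,\psi_n$ by
$$f_n+i\psi_n:=n^{-1/2}1_{(0,1)^2}(x')\zeta(x'')\varphi(nx').$$
Put
$$p:=q+f_n,\qquad J:=\frac12Dp+\frac12(-\partial_2\psi_n,\partial_1\psi_n,0,\dots,0),\qquad b:=\frac Jp-\xi.$$
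After normalization of $p$ by a factor that tends to $1$, (S) holds. Uniformly on $[0,1]^d$,
$$q_0n^{-1/2}|b|=\zeta(x'')|\bar\partial\varphi|(nx')+o(1),\qquad q_0n^{-1/2}|\hat b|=\zeta(x'')|\partial\varphi|(nx')+o(1).$$
Outside this cube, $b$ and $\hat b$ do not depend on $n$ and have all moments.

Let $n\to\infty$ and then $\zeta\uparrow1$. Any constant admissible in (\ref{sharp0}) is thus admissible in the corresponding inequality between $\partial\varphi$ and $\bar\partial\varphi$ on the unit square. Lehto \cite{Le} showed that $\sup_\varphi\|\partial\varphi\|_{L^r}/\|\bar\partial\varphi\|_{L^r}\ge r^*-1$.

For the weak type bound, identify $(u,v)\in\R^2$ with the linear map $z\mapsto u\bar z+vz$. The directions $(1,\pm1)$ have rank one. Perform the following splittings, each with equal weights:
$$(0,0)\to\pm(\tfrac12,\tfrac12),\qquad\pm(\tfrac12,\tfrac12)\to\pm(0,1),\ \pm(1,0),\qquad\pm(1,0)\to\pm(0,-1),\ \pm(2,1).$$
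The result is a laminate of finite order with barycenter $0$, under which $|v|=1$ and $|u|$ has mean $1/2$. Every such laminate is a limit of the distributions of uniformly bounded gradients of maps in $C_0^\infty((0,1)^2;\R^2)$ (see \cite{MS}, section 3, and mollify). Hence the weak type constant is at least $2$. $\Box$

\medskip
(Proof of Corollary \ref{inf}). The projection of $\mu$ to $\R^n$ satisfies (S) with $\Psi=|x|^2/2$ and $b^n:=E_\mu[(b_1,\dots,b_n)|x_1,\dots,x_n]$. By Theorem \ref{sharp} and Jensen's inequality, $\|\hat b^n\|_r\le(r^*-1)\|b\|_r$. By Lemma \ref{score} (iii), the density of the projection lies in $W^{1,1}(\R^n)$ and has logarithmic gradient $b^n+\hat b^n-x$. Thus, for fixed $f$ and $i$, the required identity holds with $b^n,\hat b^n$ for all large $n$. By martingale convergence, $b^n\to b$ in $L^r(\mu;\ell^2)$. Take for $\hat b$ a weak limit point of $\{\hat b^n\}$. $\Box$

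\section{Schr\"odinger's problem and SOTPs with a power cost}

In this section, we compare $V_r$ with mixtures of Brownian bridges.

Let $\pi(dxdz)=P_0(dx)\pi_x(dz)\in{\cal P}(\R^d\times\R^d)$. Let $Y^\pi$ be the process whose endpoints have law $\pi$ and which, given them, is a Brownian bridge on $[0,1]$. For $0<t<1$, put
\begin{eqnarray}
k_x(t,y)&:=&\int\frac{g_{1-t}(z-y)}{g_1(z-x)}\pi_x(dz),\\
\beta^\pi(t)&:=&D\log k_{Y^\pi(0)}(t,Y^\pi(t)).
\end{eqnarray}
Given $Y^\pi(0)=x$, the law of $Y^\pi$ on $[0,t]$ has density $k_x(t,Y^\pi(t))$ with respect to Brownian motion from $x$. Thus $Y^\pi$ is conditionally an h-path process with drift $\beta^\pi$. It belongs to ${\cal A}$ if $E\int_0^1|\beta^\pi|dt<\infty$.

We set ${\cal E}_r:=\infty$ outside ${\cal P}_1(\R^d)$, and
\begin{equation}
{\cal C}_r(\pi):=\int{\cal E}_r(\pi_x|g_1(\cdot-x))P_0(dx),\qquad
K_r:=\begin{cases}(r-1)^{-1},&1<r\le2,\\(r-1)^{r-1},&r\ge2.\end{cases}
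\end{equation}

\begin{theorem}\label{sot}
Let $X\in{\cal A}$, and let $\pi$ be the law of $(X(0),X(1))$. Then, for $\lambda>0$,
\begin{equation}\label{hub}
E\int_0^1\min(|\beta^\pi|,\lambda)^2dt\le E\int_0^1\{|\beta_X|^2-(|\beta_X|-\lambda)_+^2\}dt.
\end{equation}
In particular, $\lambda\int_0^1P(|\beta^\pi(t)|\ge\lambda)dt\le2E\int_0^1|\beta_X|dt$. For $1<r<\infty$,
\begin{equation}\label{br}
E\int_0^1|\beta^\pi|^rdt\le{\cal C}_r(\pi)\le K_r\,E\int_0^1|\beta_X|^rdt.
\end{equation}
The first inequality in (\ref{br}) holds for every $\pi\in{\cal P}(\R^d\times\R^d)$.
\end{theorem}

Taking infima in (\ref{br}) gives the following.

\begin{corollary}\label{static}
For $P_0,P_1\in{\cal P}(\R^d)$ and $1<r<\infty$,
\begin{equation}\label{st}
V_r(P_0,P_1)\le\inf_\pi{\cal C}_r(\pi)\le K_rV_r(P_0,P_1),
\end{equation}
where $\pi$ ranges over the couplings of $P_0$ and $P_1$. If $P_0$ is a point mass, then the h-path process from $P_0$ to $P_1$ has cost at most $K_rV_r(P_0,P_1)$ for every $r\in(1,\infty)$.
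\end{corollary}

\begin{remark}
Since $K_2=1$, (\ref{st}) with $r=2$ is the classical entropy formula for Schr\"odinger's problem used in section 4 of \cite{Mikami}. For $r\ne2$, we do not claim that $K_r$ is optimal. If $P_0$ is not a point mass, the best coupling in (\ref{st}) may depend on $r$.
\end{remark}

(Proof of Theorem \ref{sot}). Conditioning on the initial point and translating, we may assume that $\pi=\delta_0\times Q$. We may also assume that $Q\in{\cal P}_1(\R^d)$. This is automatic when $\pi$ comes from $X\in{\cal A}$, and otherwise ${\cal C}_r(\pi)=\infty$.

We first bound $\beta^\pi$. For $0<t<1$, $Y^\pi(t)$ has density $g_tk_0(t,\cdot)$. The process $Y^\pi(1-t)$ is a Brownian bridge to $0$ with initial law $Q$. On $[0,1-s]$, $s>0$, its marginals therefore solve (\ref{FP}) with
$$\xi(t,y)=-\frac y{1-t},\qquad b=0.$$
Take $h_t=g_{1-t}$. Then (A.1)--(A.3) hold with $\kappa=0$. Also $\hat\xi=0$, so (A.5) holds, and $\hat b=D\log k_0(1-t,\cdot)$.

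We have $U_\lambda(0,v)=\min(v,\lambda)^2$ and $B_r(0,v)=v^r$. Apply Theorems \ref{main} and \ref{Lr}, discard the nonnegative terminal terms, and let $s\downarrow0$. This gives
\begin{equation}\label{up}
E\int_0^1\min(|\beta^\pi|,\lambda)^2dt\le2H_\lambda(Q|g_1),\qquad E\int_0^1|\beta^\pi|^rdt\le{\cal E}_r(Q|g_1).
\end{equation}

Next let $X\in{\cal A}$ with $X(0)=0$ and $P^{X(1)}=Q$. By It\^o's formula, its marginals solve (\ref{FP}) with $\xi=0$ and $b(t,x)=E[\beta_X(t)|X(t)=x]$. This is case (I) of Theorem \ref{sharp}, with $h_t=g_t$. Hence
\begin{equation}\label{low}
2H_\lambda(Q|g_1)\le-\int U_\lambda(|b|,|\hat b|)\,dm,\qquad{\cal E}_r(Q|g_1)\le-\int B_r(|b|,|\hat b|)\,dm,
\end{equation}
the latter provided $E\int_0^1|\beta_X|^rdt<\infty$.

From (\ref{U}) and (\ref{Uprop}), $-U_\lambda(u,v)\le u^2-(u-\lambda)_+^2$. The function $v\mapsto-B_r(u,v)$ is maximal at $v=(r-2)_+u$, where it equals $K_ru^r$. Both upper bounds are convex and increasing in $u$. Jensen's inequality therefore allows us to replace $b$ by $\beta_X$. Combining (\ref{up}) and (\ref{low}) proves (\ref{hub}) and (\ref{br}). The weak type bound follows from $u^2-(u-\lambda)_+^2\le2\lambda u$. $\Box$

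\end{document}
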